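# On the exponential advantage of two-step training for deep operator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Shin proposed to train a deep operator network (DeepONet) by fitting the trunk network, orthonormalizing it, and then fitting the branch network. They showed that this two-step method has the same minimal loss as the usual monolithic method, and observed that it is much more accurate in practice. We prove that the gap between the two methods can be exponential. For solution operators of the Rossby wave equation with frequencies up to $n$, two-step training by gradient descent reaches uniform error $\varepsilon$ with width, data and iteration count polynomial in $n/\varepsilon$. With the same architecture, data, initialization and step size, monolithic training keeps a relative error above $99\%$ for $e^{c\sqrt n}$ iterations. In dimension $d$, with gradients known to polynomial precision, we prove a separation of order $2^{cd}$ that holds for every architecture, loss, initialization and optimizer on the monolithic side.

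## 1. Introduction

Operator learning builds fast surrogates for solution maps of partial differential equations from examples. A standard model is the DeepONet [5, 17], the inner product of a branch network, which reads the input function, and a trunk network, which reads the evaluation point. Small DeepONets approximate many operators well [15, 18]. Much less is known about when training finds them.

Lee and Shin [16] observed that the answer depends on how training is organized. The monolithic method trains both networks together. Their two-step method first trains the trunk against free coefficients, orthonormalizes it, and then trains the branch on the resulting coefficients. In their experiments the monolithic loss stagnates, while the two-step loss falls by several more orders of magnitude. Their theory does not explain this difference: it shows that the two methods have equal minima, and its generalization estimate assumes that both steps are solved exactly. Later convergence results treat joint training of wide networks near initialization [7, 24], and recent studies examine the branch and trunk errors separately [13, 25]. We know of no published proof that the two-step method succeeds in polynomial time where the monolithic method does not.

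This paper gives two such proofs. The first follows the experimental protocol of [16], in which only the training method changes. The operators map a scalar coefficient to a periodic dispersive wave in one dimension. We show that two-step training converges in polynomial time if neither the output frequencies nor the input frequencies have large multiplicative gaps (Theorem 3.3). The bound covers the approximation, optimization and generalization errors together, and it is uniform over all inputs and evaluation points. Monolithic training needs a time exponential in the smallest *sum* of the input and output frequencies of a mode (Theorem 3.4). Rossby waves have no such gaps, yet all their sums are large (Corollary 3.5).

The mechanism is as follows. A smooth network initially sees only low frequencies. Fitting one frequency steepens its neurons enough to make the next one visible, so training can climb from low to high frequencies. In a Rossby wave, the modes that vary slowly in space vary rapidly with the input, and conversely. Under monolithic training each network therefore waits for the other. The free coefficients of the first step let the trunk climb alone. Orthonormalization then turns the second step into a problem of the same form.

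In one dimension the monolithic method might be repaired by changing the initialization or the architecture. Our second result excludes such repairs in high dimension (Theorem 4.1). It exhibits operators of rank four that two-step training learns in polynomial time from inexact gradients. At the same precision, every algorithm that uses averages over the whole data set needs exponentially many of them.

Several ideas come from the theory of ordinary networks. The preference for low frequencies is known as spectral bias [20, 23], and the climbing mechanism is related to the staircase property of [1]. We use the mean-field description of training [6, 19] and its reduction by symmetry [12]. Networks of polynomial width were coupled to their mean-field limits for polynomial times in [11, 21]. From [11] we take the splitting of the error dynamics into a local Hessian and a positive interaction term. What is new in our convergence proof is a conservation law that forces the climb, and an ordering of the residuals that makes the local Hessian integrate to $O(\log n)$. The high-dimensional result uses planar oscillations as in [10], pairwise independence as in [4], and one large gradient step as in [9] and in the multi-task analysis [8].

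Section 2 defines the networks and the two methods. Section 3 treats dispersive waves, and Section 4 treats arbitrary architectures. The longer proofs are in the appendices.

## 2. Problem Setup and Preliminaries

An input function is represented by a vector $f\in\mathbb R^d$ of sensor values or Fourier coefficients. For an operator $\mathcal G$ and a point $y\in\mathbb R^d$, write $u(f,y)=\mathcal G[f](y)$. The data are the values of $u$ on the product of $K$ training inputs and $m$ output sensors. Averages over these two sets are written $\operatorname{avg}_f$ and $\operatorname{avg}_y$.

Arrays indexed by neurons, inputs or sensors carry the root-mean-square (RMS) norm and its inner product. Vectors in $\mathbb R^d$ carry the Euclidean norm. All $L^2$ norms refer to uniform probability measures.

### 2.1. Deep Operator Networks

We use the shallow operator network of [5] in mean-field scaling, without biases and with $\sigma=\arctan$:
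$$
O(f,y)=\frac1N\sum_{j=1}^N c_j(f)\phi_j(y),\qquad \phi_j(y)=\sigma(w_j\cdot y),\qquad c(f)=\frac1N\sum_{l=1}^N\gamma_l\,\sigma(v_l\cdot f). \tag{2.1}
$$
Here $\phi$ is the trunk, $c$ is the branch, and $\gamma_l\in\mathbb R^N$. Unless stated otherwise, the hidden weights $w_j,v_l$ start as independent uniform unit vectors, and all output weights start at zero.

### 2.2. Training of Deep Operator Networks

The **monolithic method** is gradient descent with step size $\eta$ on
$$
\mathcal L=\tfrac12\operatorname{avg}_{f,y}\,(O(f,y)-u(f,y))^2 .
$$
As usual in mean-field scaling, partial derivatives are multiplied by $N$ for hidden weights, and by the number of entries for a matrix of output weights.

The two-step method applies the same optimizer to two regression problems. Let $H$ be a Euclidean space and $F(y)=\frac1N\sum_j a_j\sigma(w_j\cdot y)$ with $a_j\in H$. Gradient descent on $\frac12\operatorname{avg}_y|F-g|^2$ is the simultaneous update
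$$
\begin{aligned}
a_j&\leftarrow a_j+\eta\operatorname{avg}_y\,(g-F)(y)\,\sigma(w_j\cdot y),\\
w_j&\leftarrow w_j+\eta\operatorname{avg}_y\,\langle (g-F)(y),a_j\rangle\,\sigma'(w_j\cdot y)\,y .
\end{aligned}\tag{2.2}
$$

**Step 1.** Run (2.2) with $H=\mathbb R^K$ and $g(y)=(u(f,y))_f$. The hidden weights define the trunk. The $a_j$ are the rows of a matrix $A\in\mathbb R^{N\times K}$ with columns $A_f$. Let $\Phi=(\phi_j(y))\in\mathbb R^{m\times N}$, where $m\ge N$, and compute a thin QR factorization $\Phi/\sqrt{Nm}=QR$.

**Step 2.** Run (2.2) on the training inputs, with $H=\mathbb R^N$ and target $f\mapsto RA_f$. This gives the branch $c$. The trained DeepONet is
$$
O(f,y)=\tfrac1N\,\phi(y)^\top R^{+}c(f).
$$

This is the method of [16], up to normalization and the omission of the constant trunk function. The pseudoinverse $R^+$ removes the need to assume that $\Phi$ has full rank.

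## 3. Optimization and Generalization Error Analysis

In this section $d=2$. Inputs and evaluation points are $f_\alpha=(\cos\alpha,\sin\alpha)$ and $y_\beta=(\cos\beta,\sin\beta)$, and we write $u(\alpha,\beta)$ and $O(\alpha,\beta)$. The training values of $\alpha$ and of $\beta$ are equispaced in $[0,2\pi)$.

**Assumption 3.1 (Operators).** The operator is a *wave*
$$
u(\alpha,\beta)=\sqrt2\sum_{k\in S}b_k\cos\big(\ell(k)\alpha+k\beta+\vartheta_k\big),\qquad 0<b\le b_k\le1 ,
$$
where $\ell:S\to S'$ is a bijection. Each of $S,S'$ is a set of odd integers in $[1,n]$, $n\ge3$, that contains $1$ and whose consecutive elements have ratio at most $\rho$.

We call the wave *lacunary* if all these ratios are at least $2$ and $b\ge1/\rho$. We also set
$$
n_*=\min_{k\in S}\,(k+\ell(k)).
$$
In this section and in Appendix A, the positive constants $c,C$ depend only on $\rho$.

**Example 3.2 (Rossby waves).** Let $n=3^J$. Consider the periodic linear Rossby wave equation with constant coefficient $n\alpha$,
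$$
\partial_t\partial_\beta\Psi+n\alpha\Psi=0,\qquad \Psi(0,\beta)=\sqrt2\sum_{k\in\{1,3,9,\dots,n\}}b_k\cos(k\beta+\vartheta_k),
$$
with arbitrary phases and $b_k\in[\frac13,1]$. The coefficient-to-solution operator $\alpha\mapsto\Psi(1,\cdot)$ is a lacunary wave with $\ell(k)=n/k$ and $\rho=3$. It has $n_*\ge2\sqrt n$.

### 3.1. Two-Step Training

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $0<\varepsilon<\frac12$. Run each of the two steps for $\lceil T/\eta\rceil$ iterations, where*
$$
T=Cn^3b^{-2\rho-2}\log\frac{n}{b\varepsilon}.
$$
*There is $N_0$ such that, if $m\ge N$ and $\min\{N,K,1/\eta\}\ge N_0$, then with probability at least $1-\varepsilon$,*
$$
\sup_{\alpha,\beta}|O(\alpha,\beta)-u(\alpha,\beta)|\le\varepsilon .
$$
*For a lacunary wave one may take $T=Cn^2\log(n/\varepsilon)$ and $N_0=(n/\varepsilon)^C$.*

*Proof.* See Appendix A. ∎

Without lacunarity, the training time $T$ is polynomial but our bound on $N_0$ is not. In both cases the hidden weights must move far from their initial values. By (A.1) below, the $k$-th Fourier coefficient of a neuron with unit weight has modulus $(\sqrt2-1)^k/k$, so frozen neurons would need exponentially large output weights.

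### 3.2. Monolithic Training

The lower bound applies to a general analytic model $O_\Theta$ with parameters $\Theta=(\Theta_p)$ and gradient scaling factors $\omega_p>0$.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds, $K,m>2n$, and $O_{\Theta^0}=0$. Suppose that, whenever $\|\Theta-\Theta^0\|_\infty\le1$, the periodic functions $O_\Theta$ and $\omega_p\partial_pO_\Theta$ are holomorphic and bounded by $B\ge1$ on $|\operatorname{Im}\alpha|,|\operatorname{Im}\beta|\le s$, where $s\le1$. Let $(\Theta^t)$ be any sequence with*
$$
\mathcal L(\Theta^t)\le\mathcal L(\Theta^0),\qquad
\|\Theta^{t+1}-\Theta^t\|_\infty\le\eta\max_{t'\le t}\max_p\,\omega_p|\partial_p\mathcal L(\Theta^{t'})| . \tag{3.1}
$$
*Put $\delta=CnBs^{-2}e^{-sn_*/2}$ and assume $\delta\le1$. Then, for all $t\le(3\eta B\sqrt\delta)^{-1}$,*
$$
\|O_{\Theta^t}-u\|^2\ge\|u\|^2-2\delta ,
$$
*both on the training grid and in $L^2$.*

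*Proof.* Let $g$ be periodic, holomorphic and bounded by $B$ on the strip. Its Fourier coefficient at $(\ell',k')$ has modulus at most $Be^{-s(|\ell'|+|k'|)}$. Since $K,m>2n$, every frequency congruent to $\pm(\ell(k),k)$ modulo $(K,m)$ satisfies $|\ell'|+|k'|\ge n_*$. Hence, for both inner products,
$$
|\langle g,u\rangle|\le \|u\|_\infty B\sum_{|\ell'|+|k'|\ge n_*}e^{-s(|\ell'|+|k'|)}\le\delta . \tag{3.2}
$$
Suppose that $\|\Theta^t-\Theta^0\|_\infty\le1$. Then (3.2) with $g=O_{\Theta^t}$ gives the stated error bound. Together with the first condition in (3.1), it also gives $\|O_{\Theta^t}\|^2\le2\delta$ on the grid. Therefore
$$
\omega_p|\partial_p\mathcal L(\Theta^t)|=|\langle O_{\Theta^t}-u,\ \omega_p\partial_pO_{\Theta^t}\rangle|\le B\sqrt{2\delta}+\delta\le3B\sqrt\delta .
$$
By induction, $\|\Theta^t-\Theta^0\|_\infty\le3t\eta B\sqrt\delta\le1$ in the stated range. ∎

The analyticity hypothesis also holds for deep tanh networks with biases, averaged layers and bounded weights. The second condition in (3.1) allows momentum, bounded preconditioners, and Adam with a positive stabilizing constant. These methods are covered as long as the loss does not exceed its initial value.

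**Corollary 3.5.** *Consider any operator of Example 3.2 with $n$ large, and let $0<\varepsilon<\frac12$. Take $N=K=m=1/\eta=\lceil(n/\varepsilon)^C\rceil$.*

1. *With probability at least $1-\varepsilon$, the two-step method has uniform error at most $\varepsilon$ after $O(Nn^2\log(n/\varepsilon))$ iterations.*
2. *For every draw of the initial weights, the monolithic method has relative training and test errors above $0.99$ during its first $e^{c\sqrt n}$ iterations.*

*Proof.* The first claim is Theorem 3.3. For the second, consider parameters within distance one of $\Theta^0$ in the maximum norm. All hidden weights then have length less than $3$, so with $s=1/10$ every argument of $\sigma$ has imaginary part at most $1/2$. Thus (2.1) satisfies the hypothesis of Theorem 3.4 with an absolute constant $B$.

On this set, the Hessian of $\mathcal L$ is bounded by $Cn$ in the RMS norms of the three parameter arrays. Gradient descent with $\eta\le c/n$ therefore decreases the loss at each step of the induction above, so (3.1) holds there. Finally, $\delta\le Cne^{-\sqrt n/10}$ and $\|u\|\ge1/3$. ∎

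**Remark 3.6.** The plateau does not depend on the output weights being exactly zero. Consider the monolithic gradient flow with initial output weights bounded by $\kappa\le1$, for as long as $\|\Theta-\Theta^0\|_\infty\le1$. By (3.2), $\frac12\frac{d}{dt}\|\gamma\|^2\le\delta-\|O\|^2$, so $\int_0^t\|O\|^2\le\kappa^2+\delta t$. The quantity $E=\mathcal L-\frac12\|u\|^2+\delta$ lies in $[0,\frac12\|O\|^2+2\delta]$ and satisfies $\dot E=-\|\dot\Theta\|^2$. Integration by parts gives
$$
\int_0^t(1+t')\|\dot\Theta\|^2\,dt'\le E(0)+\int_0^tE\le C\big(\kappa^2+\delta(1+t)\big).
$$
By Cauchy–Schwarz, no parameter moves by more than $CN\sqrt{(\kappa^2+\delta(1+t))\log(1+t)}$. So if $\kappa\le c/(N\sqrt n)$, the plateau lasts while $1+t\le c/(N^2n\delta)$.

## 4. Separation for Arbitrary Architectures

Let $d\ge6$ and $n=2d+1$. Training inputs and sensors are now independent uniform points of the sphere $\mathbb S^{d-1}$. For unknown matrices $V,W\in\mathbb R^{2\times d}$ with orthonormal rows, define
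$$
u(f,y)=\sqrt2\cos(\alpha+n\beta)+\sqrt2\cos(n\alpha+\beta),\qquad \alpha=\arg(Vf),\quad\beta=\arg(Wy). \tag{4.1}
$$
This is a two-mode Rossby wave in two hidden angles. Its outputs span a space of dimension four, and $\|u\|_{L^2}^2=2$. In this section and in Appendix B, all constants are absolute.

We model finite precision by statistical queries [2, 14]. A *monolithic algorithm with precision $\tau$* chooses measurable functions $q$ with values in $[-1,1]$, adaptively and possibly at random. For each one it receives
$$
\operatorname{avg}_{f,y}\,q\big(f,y,u(f,y)\big)
$$
up to an error of at most $\tau$, and in the end it returns some $O\in L^2$. For any model and any pointwise loss, a partial derivative of the training loss is such a query, once it is divided by a bound on its summands. The algorithm may compute whatever it likes from the answers.

The two-step method is subject to errors of the same size: each entry of each average in (2.2) may be perturbed arbitrarily by at most $\tau$. In each step we now use the following layerwise schedule, with parameters $\kappa$ and $t$.

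1. Start from zero output weights and uniform hidden weights of length $\kappa$. Update the output weights once, with step size $1$.
2. Update the hidden weights once, with step size $\kappa^{-3}$.
3. Update the output weights $t$ times, with step size $1/4$.

We also regularize the orthonormalization, taking $R^\top R=\Phi^\top\Phi/(Nm)+\lambda I$. The parameters of both schedules and $\lambda>0$ depend only on $d$ and the target accuracy.

**Theorem 4.1.** *Let $0<\varepsilon<\frac12$ and $0<\tau\le1$.*

1. *Suppose that $N,K,m,1/\tau\ge(d/\varepsilon)^C$, and fix any $V,W$. With probability at least $1-\varepsilon$, and for all admissible perturbations, the two-step method reaches $\|O-u\|_{L^2}\le\varepsilon$ in at most $(d/\varepsilon)^C$ iterations.*
2. *Suppose that $K,m\ge16d/\tau^2$, and let $V,W$ be independent and uniformly distributed. Fix a monolithic algorithm that makes at most $\tau^22^{d/2}$ queries. With probability at least $1-Cd\,2^{-d/4}$, there are admissible answers for which*
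$$
\|O-u\|_{L^2}^2\ge\|u\|_{L^2}^2-2^{-d/4}.
$$

*Proof.* See Appendix B. ∎

**Remark 4.2.** Both parts apply to the same data set of polynomial size. The difference is that Step 1 averages over one output function at a time. Some relation between $K$ and $\tau$ is necessary in part 2, because with precision much finer than $1/K$ a monolithic algorithm could isolate each training input and imitate Step 1.

## 5. Conclusions

Two-step training can be exponentially faster than monolithic training. For dispersive waves, it needs only the input frequencies and the output frequencies to be reachable separately, while monolithic training needs some mode to be slow in both variables. In high dimension and at polynomial precision, no change of architecture, loss or optimizer removes the gap.

These results do not say that two-step training is better for every operator, or that this mechanism causes the stagnation in the Darcy experiments of [16]. The proof of Theorem 3.3 uses the explicit Fourier series of the arctangent neuron, and we have not optimized the exponents. Polynomial width for dense spectra and for other activations remains open.

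## Appendix A. Proof of Theorem 3.3

Both steps will be instances of (2.2) on $m$ equispaced points, with a target close to
$$
g(y_\beta)=\sum_{k\in S}b_k\,\xi_k(k\beta),\qquad \xi_k(\varphi)=\xi_k'\cos\varphi+\xi_k''\sin\varphi,\qquad b/2\le b_k\le2 ,
$$
where the vectors $\xi_k',\xi_k''$ form an orthonormal family in $H$. We first solve this problem at infinite width, and then compare the finite network with that solution.

### A.1. The infinite-width dynamics

Summing the power series of $\arctan(ze^{i\beta})+\arctan(ze^{-i\beta})$ gives
$$
\sigma(r\cos\beta)=2\sum_{k\text{ odd}}\varsigma_ks_k(r)\cos k\beta,\qquad s_k=\frac{z^k}{k},\quad z=e^{-\operatorname{arsinh}(1/r)},\quad \varsigma_k=(-1)^{(k-1)/2}. \tag{A.1}
$$
We have $s_k'=khs_k$ with $h=1/(r\sqrt{1+r^2})$, and $e^{-1/r}\le z\le e^{-c/r}$ for $r\ge1$.

Put $e_k=b_k-p_ks_k(r)$, and let $|e|$ be the Euclidean norm of $(e_k)_{k\in S}$. Let $(p,r)$ follow the gradient flow of $\frac12|e|^2$:
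$$
\dot p_k=s_ke_k,\qquad \dot r=\sum_kp_ks_k'e_k,\qquad p(0)=0,\quad r(0)=1. \tag{A.2}
$$
Then $|e|^2\le4n$, and $(p,r)$ moves by at most $\sqrt{2nt}$ in time $t$.

To an initial angle $\varphi$ we attach the reference neuron $\bar\theta=(\bar a,\bar w)$ given by
$$
\bar a=\sum_k\varsigma_kp_k\,\xi_k(k\varphi),\qquad \bar w=r\,y_\varphi .
$$
Write $\psi(a,w)$ for the function $y\mapsto a\,\sigma(w\cdot y)$. By (A.1), averaging over a uniform $\varphi$ gives
$$
\bar F_t(y_\beta):=\mathbb E\,\psi(\bar\theta)(y_\beta)=\sum_k(b_k-e_k)\,\xi_k(k\beta).
$$
The potential acting on a single neuron is
$$
U_t(a,w):=\langle g-\bar F_t,\psi(a,w)\rangle_{L^2}=\sum_k\varsigma_ke_k\,s_k(|w|)\,\langle a,\xi_k(k\arg w)\rangle . \tag{A.3}
$$
Differentiating (A.3) and using (A.2) shows that $\frac{d}{dt}\bar\theta=\nabla U_t(\bar\theta)$. Let $\lambda(t)$ be the positive part of the largest eigenvalue of $\nabla^2U_t(\bar\theta)$. It does not depend on $\varphi$.

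We will use the variables
$$
q_k=\frac{p_k}{kb_k},\qquad x_k=z^kq_k,\qquad \nu_k=z^k(1-x_k).
$$
Thus $e_k=b_k(1-x_k)$, and $x_k$ is the fitted fraction of mode $k$. The system becomes
$$
\dot q_k=\frac{\nu_k}{k^2},\qquad \dot r=hZ,\qquad Z=\sum_kkb_k^2x_k(1-x_k)=\sum_kkb_k^2q_k\nu_k . \tag{A.4}
$$
Since $\dot r/h=\sum_kk^3b_k^2q_k\dot q_k$, integration gives the conservation law
$$
(1+r^2)^{3/2}=2^{3/2}+\tfrac32\sum_kk^3b_k^2q_k^2 . \tag{A.5}
$$
In particular $r\ge1$. Also, $q_k$ is positive for $t>0$ and increases whenever $q_k\le1$.

**Lemma A.1.** *We have $|e(t)|\le2\sqrt n\,\exp(-c\,b^{2\rho+2}t/n^3)$.*

*Proof.* We first show that $x_k\ge\frac12$ implies $z^k\ge cb$. If $r\ge k$, then $z^k\ge1/e$. If $r<k$, then (A.5) and $q_k\ge z^{-k}/2$ give $k^3\ge ck^3b^2z^{-2k}$, which proves the claim.

The decay rate of $\frac12|e|^2$ is at least $\sum_k s_k^2e_k^2$. If all $x_k\ge\frac12$, this is at least $cb^2|e|^2/n^2$. Otherwise let $\kappa$ be the lowest frequency with $x_\kappa<\frac12$. Either $\kappa=1$, or the claim applies to its predecessor in $S$. In both cases $z^\kappa\ge(cb)^\rho$. As $e_\kappa\ge b/4$, the rate is at least $cb^{2\rho+2}/n^2\ge cb^{2\rho+2}|e|^2/(4n^3)$. ∎

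### A.2. Stability for lacunary spectra

**Lemma A.2.** *We have $\dot r>0$ for $t>0$. There are times $t_k\in(0,\infty]$, nondecreasing in $k$, such that $\nu_k>0$ before $t_k$ and $\nu_k<0$ after $t_k$.*

*Proof.* Let $t_k$ be the first time at which $x_k=1$, and let $k<k'$. For $0<x<1$, the ratio $(1-x^k)/k$ decreases in $k$. Hence, for fixed $q\in[0,1]$, the velocity
$$
\frac{z^k(1-z^kq)}{k^2}=\frac{z^k}{k}\Big(\frac{1-q}{k}+q\,\frac{1-z^k}{k}\Big)
$$
strictly decreases in $k$. It follows that $q_{k'}<q_k$ for $t>0$, as long as $q_k\le1$.

After $q_k$ reaches $1$, we compare the roots $P_k=q_k^{1/k}$, which satisfy
$$
\frac{d}{dt}\log P_k=\Big(\frac z{P_k}\Big)^k\,\frac{1-(zP_k)^k}{k^3}.
$$
At a common value $P\ge1$ with $zP<1$, the right side strictly decreases in $k$. Hence $P_{k'}<P_k$ before time $t_k$. In both regimes $x_{k'}<1$, so $t_{k'}\ge t_k$.

The function $Z$ in (A.4) is positive for small $t>0$. Suppose that it has a first positive zero $t_*$. We have
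$$
\dot x_k=s_k^2(1-x_k)+kh\dot r\,x_k ,
$$
so before $t_*$ each $x_k$ can cross $1$ only upwards. At $t_*$, the modes with $x_k\ge1$ therefore form an initial segment of $S$. Since $s_k$ decreases in $k$, there is a number $s$ with $(s_k^2-s^2)(1-x_k)\le0$ for all $k$. Using $Z(t_*)=0$, we obtain
$$
\dot Z(t_*)=\sum_kkb_k^2s_k^2(1-x_k)^2-\sum_k(s_k^2-s^2)\,kb_k^2x_k(1-x_k)>0 .
$$
The inequality is strict because the flow cannot reach an equilibrium in finite time. This contradicts $Z>0$ just before $t_*$. So $\dot r>0$ for all $t>0$, and all crossings are upwards. ∎

**Lemma A.3.** *In the lacunary case, $|e(t)|\le C\sqrt n\,e^{-ct/n^2}$ and $\int_0^\infty\lambda(t)\,dt\le C\log n$.*

*Proof.* **The advancing front.** By (A.5),
$$
q_k\ge\tfrac14\quad\Longrightarrow\quad r\ge ck\ \text{ and }\ z^{\rho k}\ge c. \tag{A.6}
$$
Since $q_k$ increases only when $z^kq_k<1$, this gives $q_k\le C$. Then (A.5) gives $r\le C\max S$.

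Let $\kappa=\kappa(t)$ be the lowest frequency with $q_\kappa<\frac12$. By the comparison in Lemma A.2, $q_k<\frac12$ for all $k\ge\kappa$. Applying (A.6) to the predecessor of $\kappa$, or using $r\ge1$ when $\kappa=1$, we get $r\ge c\kappa$ and $\nu_\kappa\ge c$. So the front stays at $\kappa$ for a time at most $C\kappa^2$, and by lacunarity $t\le C\kappa^2$.

After a time at most $Cn^2$, all $q_k\ge\frac12$. From then on we set $\kappa=\max S$. In this last phase $s_k\ge c/n$ for all $k$, which proves the bound on $|e|$.

At all times we have
$$
c\kappa\le r\le C\kappa,\qquad \max_kk^2q_k\le C\kappa^2,\qquad \sum_{k\ge\kappa}|\nu_k|\le C|\nu_\kappa|. \tag{A.7}
$$
This is clear in the last phase. Before it, $q_k\le t/k^2\le C\kappa^2/k^2$, which is the second bound. Inserting this bound for $k\ge\kappa$, and $q_k\le C$ for $k<\kappa$, into (A.5) gives $r\le C\kappa$. Consequently $\sum_{k\ge\kappa}|\nu_k|\le\sum_{i\ge0}e^{-c2^i}\le C\nu_\kappa$.

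Once $q_1\ge\frac12$, we also have
$$
q_k\ge c\qquad\text{for all }k\le\kappa. \tag{A.8}
$$
Only $k=\kappa$, before the last phase, needs an argument. If $k^-$ is the predecessor of $\kappa$, then $q_{k^-}$ took a time at least $(k^-)^2/4$ to rise from $\frac14$ to $\frac12$. During that time $\dot q_\kappa\ge c/\kappa^2$, by (A.6).

**The Hessian.** Perturb $\bar w$ by $X_0y_\varphi+Y_0y_{\varphi+\pi/2}$, and $\bar a$ by $\sum_k\varsigma_k\big(X_k\xi_k(k\varphi)+Y_k\xi_k(k\varphi+\frac\pi2)\big)$. The remaining directions of $H$ do not affect $U_t$. Put
$$
D=\sum_kk^2p_ks_ke_k=\sum_kk^2b_k^2q_k\nu_k .
$$
Expanding (A.3) to second order, with $s_k''=(k^2h^2+kh')s_k$, gives the Hessian quadratic form
$$
2hX_0\sum_kb_k\nu_kX_k+\Big(h^2D+\frac{h'}h\dot r\Big)X_0^2+\frac{\dot r}rY_0^2+\frac{2Y_0}r\sum_kb_k\nu_kY_k-\frac D{r^2}Y_0^2 . \tag{A.9}
$$

Write $D=D_+-D_-$, separating the positive and negative terms. Suppose that some $\nu_k$ is negative, and let $k_0$ be the largest such frequency. By Lemma A.2 and lacunarity, all positive terms have $k\ge2k_0$. Since $Z\ge0$,
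$$
D_-\le k_0\sum_{\nu_k<0}kb_k^2q_k|\nu_k|\le k_0\sum_{\nu_k>0}kb_k^2q_k\nu_k\le\tfrac12D_+ .
$$
In all cases, therefore,
$$
D\ge\tfrac13\sum_kk^2b_k^2q_k|\nu_k|. \tag{A.10}
$$

We have $h'\dot r\le0$. In the last two terms of (A.9), we may either drop the negative term or maximize over $Y_0$. With $|\nu|$ the Euclidean norm, this gives
$$
\lambda\le\frac{\dot r}r+Ch|\nu|+h^2D+C\min\Big\{\frac{|\nu|}r,\frac{|\nu|^2}D\Big\}.
$$
Let $I=\sum_{k\le\kappa}|\nu_k|/k^2=\sum_{k\le\kappa}|\dot q_k|$. By (A.7) and $h\le r^{-2}$, both $h|\nu|$ and $h^2D$ are at most $CI$. While $q_1<\frac12$ we have $\kappa=1$, so $|\nu|/r\le CI$. Afterwards, (A.7), (A.8) and (A.10) give
$$
\frac{|\nu|^2}D\le C\,\frac{\sum_{k\le\kappa}\nu_k^2}{\sum_{k\le\kappa}k^2|\nu_k|}\le CI .
$$
Hence $\lambda\le\dot r/r+C\sum_k|\dot q_k|$. Each $q_k$ is bounded and changes direction at most once, so its total variation is at most $C$. Since $r\le Cn$ and $|S|\le1+\log_2n$, the integral of $\lambda$ is at most $C\log n$. ∎

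### A.3. Finite width, data and step size

Replacing $T$ by $\eta\lceil T/\eta\rceil$, we assume that $T/\eta$ is an integer. Put $\Lambda=\int_0^T\lambda$. The letter $M$ denotes quantities bounded by $(nT)^C$. They do not depend on $N$, $K$, $m$ or $\dim H$.

**Lemma A.4.** *Run (2.2) for $T/\eta$ iterations on a target whose RMS distance from $g$ on the grid is at most $\delta$. Let $\bar\theta_j$ be the reference neuron with the same initial value as $\theta_j=(a_j,w_j)$. Suppose that*
$$
\delta':=(nT)^Ce^{2\Lambda}\big(N^{-1/4}+\eta+m^{-1}+\delta\big)\le1 .
$$
*With probability at least $1-N^{-1/4}$, the final network satisfies $\max_j|\theta_j-\bar\theta_j|\le\delta'$, and $\|F-\bar F_T\|\le\delta'$ on the grid. The event does not depend on the orthonormal family or on the perturbation of the target.*

*Proof.* Let $\zeta(t)=\|\frac1N\sum_j\psi(\bar\theta_j)-\bar F_t\|_{L^2}$. This quantity does not depend on the orthonormal family. The reference neurons are independent, so $\mathbb E\zeta(t)^2\le M/N$. By Markov's inequality, with probability at least $1-N^{-1/4}$,
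$$
\zeta(T)+\int_0^T\zeta\le MN^{-1/4}.
$$

Interpolate the iterates linearly in time, and put $\Delta_j=\theta_j-\bar\theta_j$. Let $X$ and $X_\infty$ be the RMS and the maximum of the $|\Delta_j|$. While $X_\infty\le1$, the map $\psi$ and its first three parameter derivatives are bounded by $M$. The functions $g$, $\psi$ and $D\psi$ are also $M$-Lipschitz in $\beta$. Replacing the target by $g$, grid averages by integrals, and the last iterate by the interpolant therefore changes each velocity by at most $M\delta_0$, where $\delta_0=\eta+m^{-1}+\delta$. Thus
$$
\dot\Delta_j=\nabla U_t(\theta_j)-\nabla U_t(\bar\theta_j)-D\psi(\theta_j)^*(F-\bar F_t)+O(M\delta_0). \tag{A.11}
$$
The inner product of $\Delta_j$ with the first difference is at most $(\lambda+MX_\infty)|\Delta_j|^2$.

Let $Y=\frac1N\sum_jD\psi(\theta_j)\Delta_j$. Then $\|Y\|\le MX$ and $\|F-\bar F_t-Y\|\le MX^2+\zeta$. After pairing with $\Delta_j$ and averaging over $j$, the interaction term in (A.11) contributes
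$$
-\langle Y,F-\bar F_t\rangle\le-\|Y\|^2+MX(X^2+\zeta).
$$
Dropping $-\|Y\|^2$ gives the first inequality below. Using (A.11) for a single $j$ gives the second. For almost every $t$,
$$
\begin{aligned}
\dot X&\le(\lambda+MX_\infty)X+M(\zeta+\delta_0),\\
\dot X_\infty&\le(\lambda+MX_\infty)X_\infty+M(X+\zeta+\delta_0).
\end{aligned}
$$

Stop at the first time when the term $MX_\infty$ in these inequalities reaches $1/T$. Up to that time, two applications of Grönwall's inequality give
$$
X\le Me^{\Lambda}(N^{-1/4}+\delta_0),\qquad X_\infty\le Me^{2\Lambda}(N^{-1/4}+\delta_0).
$$
If the exponent in the definition of $\delta'$ is large enough, then $\delta'\le1$ prevents stopping before time $T$. Finally, $\|F-\bar F_T\|_{L^2}\le MX+\zeta(T)$, and passing to the grid adds at most $M/m$. ∎

### A.4. Completion of the proof

By Lemma A.1, or Lemma A.3 in the lacunary case, the stated $T$ ensures $|e(T)|\le b\varepsilon/(6n)$ for every system (A.2) used below. We may assume $K,m>2n$.

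**Step 1.** On the grid of $\alpha$, the functions $\sqrt2\cos(\ell(k)\alpha+\vartheta_k)$ and $-\sqrt2\sin(\ell(k)\alpha+\vartheta_k)$ are orthonormal in $\mathbb R^K$. So Lemma A.4 applies with $\delta=0$. The function $\bar F_T$ represents a deterministic wave $u'$ with amplitudes $b_k-e_k(T)\in[b/2,2]$. The fitted data $\Phi A/N$ lie within RMS distance $\delta_1$ of $u'$, where $\delta_1$ is the bound given by the lemma.

**Step 2.** The map $\sqrt{m/N}\,Q$ is an isometry from $\mathbb R^N$ into $\mathbb R^m$ for the RMS norms. It sends $RA_f$ to $\Phi A_f/N$. The output weights start at zero, so they stay in the range of $R$, and (2.2) commutes with this isometry. The isometry sends $c(f)$ to the vector of values $O(f,y)$ at the sensors.

Thus Step 2 is equivalent to (2.2) in $H=\mathbb R^m$, with a target within $\delta_1$ of $\alpha\mapsto u'(\alpha,\cdot)$. The latter has the form of $g$, with frequency set $S'$. By Lemma A.4, $O$ lies within RMS distance $\delta_2$ of a wave $u''$ on the training grid, where
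$$
\delta_2\le Me^{4\Lambda}\big(N^{-1/4}+\eta+K^{-1}+m^{-1}\big)
$$
and $\Lambda$ is the larger of its values for the two steps. By the choice of $T$, $\sup|u''-u|\le\varepsilon/2$.

**Values off the grid.** The matrix $R^+$ may be very large, so we need a bound that does not involve its norm. The branch output weights have the form $\gamma_l=\operatorname{avg}_f\Gamma_{lf}RA_f$, where $\Gamma$ starts at zero and evolves by
$$
\Gamma\leftarrow\Big(I-\frac{\eta}{NK}\Sigma\Sigma^\top\Big)\Gamma+\eta\Sigma,\qquad \Sigma_{lf}=\sigma(v_l\cdot f).
$$
For $\eta\le1/4$ the first factor is a contraction, so $\|\Gamma\|\le\pi T/2$. Consequently
$$
R^+c(f')=R^+R\,\operatorname{avg}_f\Big(\frac1N\sum_l\Gamma_{lf}\,\sigma(v_l\cdot f')\Big)A_f
$$
for every input $f'$. Here $R^+R$ is an orthogonal projection, and $\|A\|$ and all hidden weights are bounded by $M$. Hence $O$ is $M$-Lipschitz in $(\alpha,\beta)$.

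It follows that $\|O-u''\|_{L^2}\le\delta_3:=\delta_2+M/\min\{K,m\}$. For an $M$-Lipschitz function on the two-dimensional torus, this implies $\sup|O-u''|\le C\sqrt{M\delta_3}$ when $\delta_3\le1$.

Since $\Lambda$ is finite, this bound is at most $\varepsilon/2$ for large $N_0$, and the failure probability $2N^{-1/4}$ is at most $\varepsilon$. In the lacunary case $e^\Lambda\le n^C$ by Lemma A.3, so $N_0=(n/\varepsilon)^C$ suffices. ∎

## Appendix B. Proof of Theorem 4.1

### B.1. The upper bound

Let $\mathcal F$ consist of the functions $\sigma(w\cdot y)$ for $w\in\mathbb R^d$, the coordinates of $y$, and $\cos k\beta,\sin k\beta$ for $k\in\{1,n\}$. Put
$$
\nu=\sup_{g_1,g_2\in\mathcal F}\big|\operatorname{avg}_yg_1g_2-\mathbb E\,g_1g_2\big| .
$$
The neurons form a bounded VC-subgraph class of dimension $O(d)$. The uniform entropy bound [22, Section 2.6 and Theorem 2.14.1] therefore gives $\mathbb E\nu\le C\sqrt{d/m}$. The same holds for the training inputs, with $\alpha$ and $K$ in place of $\beta$ and $m$.

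**Lemma B.1.** *Let $g(y)=\xi_1(\beta)+\xi_n(n\beta)$, with an orthonormal family as in Appendix A. Run the schedule of Section 4 on a target $\tilde g$ within RMS distance $\delta$ of $g$. Take $\kappa=(\varepsilon/d)^{C_0}$ and $t=\lceil n^2/\varepsilon^2\rceil$, and suppose that $N,m,1/\tau,1/\delta\ge\kappa^{-C_0}$ for a large constant $C_0$. With probability at least $1-\varepsilon$,*
$$
\|a\|\le Cn,\qquad \|F-g\|\le C\varepsilon\quad\text{on the sample and in }L^2 .
$$
*The event depends only on $W$, the sample points and the initial hidden weights.*

*Proof.* By Markov's inequality we may assume $\sqrt d\,\nu\le\kappa^2$. Write the initial weights as $\kappa\omega_j$, and let $\mathsf M=\operatorname{avg}_y\tilde g(y)y^\top$. The $n$-th harmonic is orthogonal to linear functions, so
$$
\mathsf M^*\mathsf M=\mu^2W^\top W+O(\kappa^2),\qquad \mu=\tfrac12\mathbb E|Wy|\ge1/d .
$$
The first update gives $a_j=\kappa\mathsf M\omega_j+O(\kappa^3)$, and hence $F=O(\kappa^2)$. The direction of the second update is $\mathsf M^*a_j+O(\kappa^3)$. The new hidden weights are therefore
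$$
w_j=\kappa^{-2}\mu^2W^\top W\omega_j+O(1).
$$
With $X_j=W\omega_j\cdot Wy$, it follows that
$$
\Big|\sigma(w_j\cdot y)-\frac\pi2\operatorname{sign}X_j\Big|^2\le C\min\Big\{1,\frac{d^2\kappa^2}{|X_j|}\Big\}^2\le Cd\kappa|X_j|^{-1/2}.
$$
The variables $|W\omega_j|^2$ and $|Wy|^2$ have densities bounded by $d$ on $[0,1]$, and the angle between the two vectors is uniform and independent of them. So the right side has expectation at most $Cd^3\kappa$.

Let $\varphi_j=\arg(W\omega_j)$ and $a_j^*=\sum_{k\in\{1,n\}}\varsigma_kk\,\xi_k(k\varphi_j)$. The limit $r\to\infty$ in (A.1) shows that
$$
\mathbb E_{\omega_j}\Big[a_j^*\,\frac\pi2\operatorname{sign}X_j\Big]=g(y).
$$
The mean squared error of the average over $j$ is at most $Cn^2/N$. By Markov's inequality, on an event of the stated kind, the output weights $a^*$ have training loss $L(a^*)\le\varepsilon^2$.

The remaining updates are gradient descent on a convex quadratic with Hessian at most $\pi^2/4$. Starting from $a^0=O(\kappa)$, the exact iterates with step size $1/4$ satisfy
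$$
\|a^{i+1}-a^*\|^2\le\|a^i-a^*\|^2-\tfrac12\big(L(a^{i+1})-L(a^*)\big).
$$
Summing, and using that the loss decreases, gives $L(a^t)\le\varepsilon^2+Cn^2/t$ and $\|a^t\|\le Cn$. Each exact update is nonexpansive, so the perturbations change $a^t$ by at most $t\tau$. Finally, the squared errors on the sample and in $L^2$ differ by at most $C\nu(1+\|a\|)^2$. ∎

*Proof of part 1.* Let $\nu$ now be the larger of the deviations for the inputs and the sensors. In Step 1, the four coefficient vectors of the target in $\mathbb R^K$ have Gram matrix $I+O(\nu)$. They are thus within $O(\nu)$ of an orthonormal family. Lemma B.1, with an accuracy $\varepsilon_1$ chosen below, gives training error at most $C\varepsilon_1$ and $\|A\|\le Cn$.

By the definition of $R$, the map
$$
c\longmapsto\big(\Phi R^{-1}c/N,\ \sqrt\lambda\,R^{-1}c\big)
$$
is an isometry from $\mathbb R^N$ into $\mathbb R^m\oplus\mathbb R^N$. It sends the target $RA_f$ to $(\Phi A_f/N,\sqrt\lambda A_f)$. This is within RMS distance $C(\varepsilon_1+n\sqrt\lambda)$ of $f\mapsto(u(f,\cdot),0)$. That function is in turn uniformly within $O(\nu)$ of a target of the form in Lemma B.1.

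Choose $\varepsilon_1=\sqrt\lambda$ to be a sufficiently high power of $\varepsilon/d$. Then take $N,K,m,1/\tau$ polynomially large, so that the lemma applies to both steps and $\nu\le\lambda$ with probability at least $1-\varepsilon$. With $a(f)=R^{-1}c(f)$, the lemma gives
$$
\mathbb E_f\Big[\operatorname{avg}_y(O-u)^2+\lambda\|a(f)\|^2\Big]\le C\varepsilon^2 .
$$
Replacing $\operatorname{avg}_y$ by $\mathbb E_y$ adds at most $C\nu(1+\mathbb E_f\|a(f)\|^2)\le C\varepsilon^2$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

### B.2. The lower bound

We show that the labels at two random points are nearly independent when $V$ and $W$ are random. Let
$$
\chi_k(f,f')=\mathbb E_V\,e^{ik(\arg Vf-\arg Vf')} .
$$
The function $e^{ik\arg Vf}$ has unit norm and is orthogonal to all polynomials of degree less than $|k|$. Expanding it in spherical harmonics and averaging over rotations shows that $\chi_k$ is a convex combination of the normalized Gegenbauer polynomials $P_j(f\cdot f')$ with $j\ge|k|$.

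Laplace's formula [3, Chapter 2] states that $P_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. For independent uniform $f,f'$ and $t=f\cdot f'$, the variable $X=t^2+(1-t^2)\zeta^2$ has density $(\frac d2-1)(1-X)^{d/2-2}$ on $[0,1]$. Therefore
$$
\mathbb E|\chi_k|\le\mu_k:=\mathbb E X^{|k|/2}.
$$
Summing the geometric series and using $X(1-X)\le\frac14$, we obtain
$$
\sum_{k\in\mathbb Z}\mu_k\le4\,\mathbb E\frac1{1-X}\le8,\qquad
\sum_{|k|\ge2d}\mu_k\le4\,\mathbb E\frac{X^d}{1-X}\le128\,d\,2^{-d}. \tag{B.1}
$$

The label $u(f,y)$ is a function of the point $\Xi=(\alpha+n\beta,\ n\alpha+\beta)$ of the torus. Let $\Xi'$ be the corresponding point for $(f',y')$. Rotating the rows of $V$ and of $W$ shows that $\Xi$ is uniform and independent of $\Xi-\Xi'$. The law of $\Xi-\Xi'$ has Fourier coefficients
$$
\chi_{j+nl}(f,f')\,\chi_{nj+l}(y,y'),\qquad (j,l)\in\mathbb Z^2 .
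$$
The map $(j,l)\mapsto(j+nl,nj+l)$ is injective. For $(j,l)\ne0$, one entry of the image has modulus at least $n-1=2d$. By (B.1), the sum of the moduli of the nonconstant coefficients has expectation at most $Cd\,2^{-d}$ over the two points. This sum bounds the uniform distance of the joint density of $(\Xi,\Xi')$ from $1$.

For a fixed query $q$, let $q_{V,W}=\mathbb E_{f,y}\,q(f,y,u(f,y))$, and let $\bar q$ be its mean over $V,W$. The variance of $q_{V,W}$ is the average covariance of the query at two independent points. Hence
$$
\operatorname{Var}q_{V,W}\le Cd\,2^{-d}.
$$
Changing one input or one sensor changes the empirical average of $q$ by at most $2/K$ or $2/m$. By McDiarmid's inequality, this average is within $\tau/2$ of $q_{V,W}$, except with probability $2e^{-\tau^2\min\{K,m\}/16}\le2e^{-d}$. Together with Chebyshev's inequality, this shows that $\bar q$ is an admissible answer, except with probability $Cd\,2^{-d}/\tau^2$.

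Fix the internal randomness of the algorithm and answer every query $q$ by $\bar q$. The queries and the output $O$ then do not depend on $V$, $W$ or the data. By a union bound, all these answers are admissible, except with probability $Cd\,2^{-d/2}$.

It remains to bound the error of this fixed output, which we may assume to be nonzero. The covariance kernel of $u$ over $V,W$ is
$$
\chi_1(f,f')\chi_n(y,y')+\chi_n(f,f')\chi_1(y,y'),
$$
and its $L^2$ norm is at most $2\sqrt{\mu_n}$. With $\hat O=O/\|O\|_{L^2}$, (B.1) gives
$$
\mathbb E\langle\hat O,u\rangle^2\le C\sqrt d\,2^{-d/2}.
$$
Since $\|O-u\|^2\ge\|u\|^2-\langle\hat O,u\rangle^2$, Markov's inequality proves part 2. ∎
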